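# A Short Proof of the Horizon-Uniform Error Bound for Conditional Diffusion Forecasting

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A recursive generative forecaster conditions on its own samples, so its errors can compound. Zhou, Zhang, Han, Peng, and Zhang (2026) bound the Wasserstein error of their Conditional Diffusion Life-cycle Forecaster (CDLF) uniformly over the horizon under a stability margin condition. We seek a simpler proof of this theorem. **Methodology/results:** We follow one scalar that dominates the forecast error. In each period, this scalar is at most a weighted average of its previous value and a fixed level, so it never exceeds the larger of the two. The theorem follows in a few lines, with no geometric series, self-referential inequality, or uniform moment bound. The resulting bound is at least as strong as the original and is best possible. We also make explicit the coupling on which the theorem depends, and show that it can be supplied without a measurable selection theorem. **Managerial implications:** Launch-stage error and long-run model error do not add in the worst case. Only the larger one matters, and the effect of the launch-stage error fades geometrically.

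## 1. Introduction

A firm that forecasts the life-cycle of a new product has few observations of that product, or none. The CDLF of Zhou et al. (2026) therefore simulates the life-cycle one period at a time. It draws an outcome given a latent state, feeds the draw back into the state, and continues. An error in the state distorts the next draw, which in turn distorts the next state. The main theorem of Zhou et al. (2026, Theorem 1) states that this loop remains under control, however long the horizon, when a stability margin $\kappa$ is below one.

### 1.1. From a whole-horizon argument to a one-period argument

The original proof treats the whole horizon at once. After two lemmas, it selects nearly optimal couplings measurably and sends their tolerance to zero. It then bounds the sampling mismatch in every period by the unknown worst-case error $\overline\Delta$, unrolls the state recursion, and sums a geometric series. This leaves $\overline\Delta$ on both sides of an inequality. Solving for $\overline\Delta$ requires knowing that it is finite, which a separate uniform moment assumption guarantees.

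Errors, however, travel only forward in time. This suggests the question: *Can the bound be read off from a single period of the forecast?*

### 1.2. A weighted-average proof of the error bound

It can. We add the generative error to a multiple of the latent-state error and call the sum $u_t$. One triangle inequality shows that $u_{t-1}$ dominates the forecast error in period $t$. A second shows that $u_t$ is at most a weighted average of $u_{t-1}$ and a constant $B$. Hence $u_t\le\max\{u_{t-1},B\}$, and the theorem follows by induction.

Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 explains the argument and states the results. Section 5 gives two examples, and Section 6 concludes. Appendix A contains the complete proof of the bound. Appendix B gives an optional elementary construction of the coupling.

## 2. Related Work

Three bodies of work bear on the proof: error bounds for recursive generation, perturbation bounds for Markov chains, and constructions of couplings.

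### 2.1. Error Bounds for Recursive Generation

The model, the assumptions, and the theorem are due to Zhou et al. (2026), and theirs is the only earlier proof that we know. Our two triangle inequalities are the ones behind their Lemmas 1 and 2, and we rederive both. The simplification lies in what comes after them, as Table 1 shows.

**Table 1.** Ingredients of the two proofs.

| Ingredient | Zhou et al. (2026) | This paper |
|---|---|---|
| Two triangle inequalities | Yes | Yes |
| Limit in the coupling tolerance | Yes | No |
| Unrolled recursion and geometric sum | Yes | No |
| Inequality with $\overline\Delta$ on both sides | Yes | No |
| Prior finiteness of $\overline\Delta$ from uniform moment bounds | Yes | No |
| Measurable selection theorem | Yes | Optional |

Affine error recursions are classical. Horváth (2026) applies one to generative trajectories and traces it to the literature on stochastic contraction and iterated random functions. Chen and Deng (2026) use induction to bound the rollout error of a generative physics solver by the larger of an initial error and a limiting error. We use the same elementary principle and claim no novelty for it.

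### 2.2. Wasserstein Perturbation Bounds for Markov Chains

Rudolf and Schweizer (2018, Corollary 3.2) and Asadi, Misra, and Littman (2018, Theorem 1) turn a one-step Wasserstein error into a multi-step bound. Our Corollary 1 has the same form as the bound of Rudolf and Schweizer. Both papers also show tightness with linear models, as we do in Section 5.1.

These results do not directly give the CDLF bound. They compare marginal laws and assume a one-step error bound at every state. The CDLF error depends on the joint law of two rollouts, and its transition error is controlled only on average along one of them.

### 2.3. Constructions of Couplings

Davis and Liu (2012) drive scalar observation-driven models with common uniform variables, under a contraction condition analogous to $\kappa<1$. In general spaces, optimal couplings can be selected measurably (Villani 2009, Corollary 5.22). Appendix B uses instead the minibatch coupling of Fatras et al. (2020) and Pooladian et al. (2023), whose convergence for the quadratic cost is studied further by Boïté, Delon, and Nadjahi (2026).

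## 3. Problem Formulation

Fix the forecast origin $t_0$, the horizon $T$, and the conditioning context, which we omit from the notation. Outcomes lie in $\mathbb R^D$. Starting from a given, possibly random, pair $(\widehat h_{t_0-1},h^\star_{t_0-1})$, the trained and best-in-class rollouts evolve for $t=t_0,\dots,T$ by

$$
\begin{aligned}
\widehat x_t&\sim p_\theta(\cdot\mid\widehat h_{t-1}), &\qquad \widehat h_t&=f_\phi(\widehat h_{t-1},\widehat x_t),\\
x_t&\sim p_t^\star(\cdot\mid h^\star_{t-1}), &\qquad h^\star_t&=f^\star(h^\star_{t-1},x_t).
\end{aligned}
\tag{1}
$$

As in Zhou et al. (2026), both states remain in a set $\mathcal H$. All maps and kernels are measurable, and each conditional law has a finite first moment. We need no uniform bound on these moments.

Let $W_1(P,Q)$ be the infimum of $\mathbb E\|X-Y\|$ over all couplings of $X\sim P$ and $Y\sim Q$. The forecast error, its worst case, and the latent-state error are

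$$
\Delta_t=\mathbb E\,W_1\big(p_\theta(\cdot\mid\widehat h_{t-1}),\,p_t^\star(\cdot\mid h^\star_{t-1})\big),\qquad
\overline\Delta=\sup_{t_0\le t\le T}\Delta_t,\qquad
E_t=\mathbb E\|\widehat h_t-h^\star_t\|.
$$

The generative and transition errors are

$$
\varepsilon_{\rm gen}=\sup_{t,\;h\in\mathcal H}W_1\big(p_\theta(\cdot\mid h),p_t^\star(\cdot\mid h)\big),\qquad
\varepsilon_f=\sup_t\,\mathbb E\big\|f_\phi(h^\star_{t-1},x_t)-f^\star(h^\star_{t-1},x_t)\big\|.
$$

We take $\varepsilon_{\rm gen}$, $\varepsilon_f$, and $E_{t_0-1}$ to be finite, since otherwise there is nothing to prove.

The quantities $\Delta_t$ and $E_t$ depend on how the two rollouts are sampled together. A *sequential coupling* is a joint law under which, given the past of both rollouts, $\widehat x_t$ and $x_t$ have the conditional laws in (1). It leaves the law of each rollout unchanged, and hence also $\varepsilon_f$. Its cost in period $t$ is

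$$
C_t=\mathbb E\|\widehat x_t-x_t\|\;\ge\;\Delta_t .
$$

We call the coupling *stepwise optimal* if $C_t=\Delta_t$ for every $t$.

Zhou et al. (2026) do not name a coupling in their statement. Their proof adopts the stepwise optimal one when it replaces $C_t$ by the infimum over couplings of the two conditional laws. We state this convention explicitly, because the bound is false for independent rollouts (Section 5.2).

Stepwise optimal couplings always exist. For $D=1$, apply the two conditional quantile functions to one fresh uniform variable in each period. For any $D$, one may use the following standard fact: if $z\mapsto(P_z,Q_z)$ is a measurable family of pairs of laws on $\mathbb R^D$, then optimal couplings of $P_z$ and $Q_z$ for the cost $\|x-y\|$ can be chosen measurably in $z$ (Villani 2009, Corollary 5.22). None of the proofs below uses this fact.

## 4. Methodology

We first describe the quantity that drives the proof and then state the results.

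### 4.1. Method Overview

We work under the stability assumption of Zhou et al. (2026).

**Assumption 1.** For some $L_P>0$, $\rho\in[0,1)$, and $L_x\ge0$, the following hold for all $t$, all $h,h'\in\mathcal H$, and all $x,x'$ in a set containing the outcomes of both rollouts:

1. $W_1\big(p_t^\star(\cdot\mid h),p_t^\star(\cdot\mid h')\big)\le L_P\|h-h'\|$;
2. $\|f_\phi(h,x)-f_\phi(h',x')\|\le\rho\|h-h'\|+L_x\|x-x'\|$.

Let $\kappa=L_PL_x/(1-\rho)$. When $\kappa<1$, define

$$
u_t=\varepsilon_{\rm gen}+L_PE_t,\qquad
B=\frac1{1-\kappa}\Big(\varepsilon_{\rm gen}+\frac{L_P}{1-\rho}\,\varepsilon_f\Big).
$$

The scalar $u_t$ expresses the latent-state error in units of forecast error. In these units, one period of the recursion gives

$$
\Delta_t\le u_{t-1},\qquad
u_t\le\rho\,u_{t-1}+(1-\rho)\big[\kappa\,C_t+(1-\kappa)B\big].
$$

The last expression is a weighted average of $u_{t-1}$, $C_t$, and $B$. Under a stepwise optimal coupling we have $C_t\le u_{t-1}$, so this average cannot exceed $\max\{u_{t-1},B\}$.

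### 4.2. Theoretical Analysis

**Theorem 1 (Forecasting Error Bound).** *Suppose that Assumption 1 holds and $\kappa<1$. Under every stepwise optimal coupling,*

$$
\overline\Delta\;\le\;\max\big\{\varepsilon_{\rm gen}+L_PE_{t_0-1},\;B\big\}\;\le\;
M:=\frac1{1-\kappa}\Big(\varepsilon_{\rm gen}+\frac{L_P}{1-\rho}\,\varepsilon_f+L_PE_{t_0-1}\Big).
\tag{2}
$$

The outer inequality $\overline\Delta\le M$ is Theorem 1 of Zhou et al. (2026), with the same constants and the same range of $\kappa$. The middle term shows that the initial error is neither multiplied by $1/(1-\kappa)$ nor added to the long-run level $B$. The same proof, given in Appendix A, also describes the passage from the initial level to $B$.

**Corollary 1 (Period-by-Period Bound).** *In the setting of Theorem 1, let $\lambda=\rho+L_PL_x$, so that $\lambda<1$. For $t_0\le t\le T$, with $\lambda^0=1$,*

$$
W_1\big(\mathrm{Law}(\widehat x_t),\mathrm{Law}(x_t)\big)\;\le\;\Delta_t\;\le\;\lambda^{t-t_0}u_{t_0-1}+\big(1-\lambda^{t-t_0}\big)B .
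\tag{3}
$$

The outer terms of (3) do not depend on the sequential coupling. They therefore give a guarantee for the forecaster as it is run in practice, with no access to the best-in-class rollout.

The original theorem can also be read as asserting that some coupling satisfies $\overline\Delta\le M$. This follows at once from Theorem 1 and the existence of stepwise optimal couplings. Appendix B proves it with no selection theorem.

**Proposition 1 (An Elementary Coupling).** *Suppose that Assumption 1 holds and $\kappa<1$. Then $\overline\Delta\le M$ under a sequential coupling that, in each period, draws finitely many samples and matches them.*

## 5. Illustrative Studies

Two scalar examples with $t_0=1$ mark the limits of Theorem 1. The first shows that its bound cannot be lowered under Assumption 1. The second shows that the coupling cannot be arbitrary.

### 5.1. Study 1: Tightness of the Bound

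Fix constants $L_P,\rho,L_x$ with $\kappa<1$, and fix $a,b,e\ge0$. On $\mathcal H=\mathbb R$, let $p^\star_t(\cdot\mid h)$ and $p_\theta(\cdot\mid h)$ be the point masses at $L_Ph$ and $L_Ph+a$, respectively. Set

$$
f^\star(h,x)=\rho h+L_xx,\qquad f_\phi=f^\star+b,\qquad h_0^\star=0,\qquad \widehat h_0=e .
$$

Assumption 1 holds, the coupling is unique, and $(\varepsilon_{\rm gen},\varepsilon_f,E_0)=(a,b,e)$. The best-in-class rollout stays at zero and the trained rollout stays nonnegative. Hence $\Delta_t=u_{t-1}$ and $u_t=\lambda u_{t-1}+(1-\lambda)B$.

Both inequalities in (3) are therefore equalities, and $\overline\Delta\to\max\{u_0,B\}$ as $T\to\infty$. Thus the middle term of (2) is the smallest horizon-uniform bound in terms of these six parameters.

### 5.2. Study 2: Independent Rollouts

Let the two models be identical, with $\mathcal H=[-1,1]$, initial state $0$, and transition $f(h,x)=x/2$. Given $h$, let the outcome be $h+1$ or $h-1$ with equal probability. Assumption 1 holds with $L_P=1$, $\rho=0$, and $L_x=1/2$. Thus $\kappa=1/2$ and $M=0$.

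If the rollouts are independent, then $\widehat h_1$ and $h_1^\star$ are independent and uniform on $\{-1/2,1/2\}$. It follows that

$$
\Delta_2=\mathbb E|\widehat h_1-h^\star_1|=\tfrac12>M .
$$

Under independent sampling, $\Delta_t$ picks up simulation noise even when the model is exact.

## 6. Concluding Remarks

The CDLF error bound follows from two triangle inequalities and the fact that an average does not exceed its largest term. This argument also gives the best bound available under the stated assumptions.

For launch planning, (3) separates two ways of improving a forecast. A more accurate initial state tightens the guarantee in the early periods, with an effect that decays at rate $\lambda$. The long-run guarantee $B$ depends only on the generative error, the transition error, and the stability constants. As in the original theorem, all errors are measured against the best-in-class model, whose own distance from true demand is a separate question.

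## References

Asadi K, Misra D, Littman ML (2018) Lipschitz continuity in model-based reinforcement learning. *Proc. 35th Internat. Conf. Machine Learning*. arXiv:1804.07193.

Boïté S, Delon J, Nadjahi K (2026) Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.

Chen Z, Deng S (2026) Latent generative solvers for generalizable long-term physics simulation. arXiv:2602.11229.

Davis RA, Liu H (2012) Theory and inference for a class of observation-driven models with application to time series of counts. arXiv:1204.3915.

Fatras K, Zine Y, Flamary R, Gribonval R, Courty N (2020) Learning with minibatch Wasserstein: Asymptotic and gradient properties. *Proc. 23rd Internat. Conf. Artificial Intelligence and Statistics*. arXiv:1910.04091.

Horváth A (2026) Stochastic dynamics of long-horizon generative models. arXiv:2611.40950.

Pooladian A-A, Ben-Hamu H, Domingo-Enrich C, Amos B, Lipman Y, Chen RTQ (2023) Multisample flow matching: Straightening flows with minibatch couplings. *Proc. 40th Internat. Conf. Machine Learning*.

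Rudolf D, Schweizer N (2018) Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24(4A):2610–2639.

Villani C (2009) *Optimal Transport: Old and New* (Springer, Berlin).

Zhou R, Zhang Z, Han J, Peng Y, Zhang X (2026) Cold-start forecasting of new product life-cycles via conditional diffusion models. arXiv:2604.20370.

---

# Appendix

Appendix A proves Theorem 1 and Corollary 1. Appendix B proves Proposition 1 and is not needed for either of them.

## A. Proof of Theorem 1

*Proof of Theorem 1.* The triangle inequality through $p_t^\star(\cdot\mid\widehat h_{t-1})$, together with Assumption 1(1), gives

$$
\Delta_t\le\varepsilon_{\rm gen}+L_PE_{t-1}=u_{t-1}.
\tag{A.1}
$$

The triangle inequality through $f_\phi(h^\star_{t-1},x_t)$, together with Assumption 1(2), gives $E_t\le\rho E_{t-1}+L_xC_t+\varepsilon_f$. Multiply by $L_P$ and add $\varepsilon_{\rm gen}$:

$$
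\begin{aligned}
u_t&\le\rho\,u_{t-1}+L_PL_xC_t+(1-\rho)\varepsilon_{\rm gen}+L_P\varepsilon_f\\
&=\rho\,u_{t-1}+(1-\rho)\big[\kappa\,C_t+(1-\kappa)B\big].
\end{aligned}
\tag{A.2}
$$

Since $C_t=\Delta_t\le u_{t-1}$, this weighted average is at most $\max\{u_{t-1},B\}$. By induction, $\Delta_t\le u_{t-1}\le\max\{u_{t_0-1},B\}$ for every $t$. Both $u_{t_0-1}$ and $B$ are at most $M$. $\square$

*Proof of Corollary 1.* Substituting $C_t\le u_{t-1}$ in (A.2) gives $u_t-B\le\lambda(u_{t-1}-B)$. Together with (A.1), this yields the second inequality in (3). The first holds because $(\widehat x_t,x_t)$ couples the two marginal laws at cost $C_t=\Delta_t$. $\square$

**Remark 1.** Inequalities (A.1) and (A.2) hold under every sequential coupling. In particular, they cover the nearly optimal couplings of Zhou et al. (2026), for which $C_t\le\Delta_t+\eta$. For these, the same proof gives $\overline\Delta\le\max\{u_{t_0-1},\,B+\kappa\eta/(1-\kappa)\}$.

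## B. Proof of Proposition 1

Except in two degenerate cases, $u_{t_0-1}$ is strictly below $M$, so nearly optimal couplings suffice. We first obtain such couplings by matching samples and then apply (A.2).

### B.1. Lemma for the Proof of Proposition 1

Let $P$ and $Q$ be laws on $\mathbb R^D$ with finite first moments. Draw $X_1,\dots,X_n\sim P$, $Y_1,\dots,Y_n\sim Q$, and a uniform index $I\in\{1,\dots,n\}$, all independently. Let $\sigma$ be the lexicographically first permutation that minimizes $\sum_i\|X_i-Y_{\sigma(i)}\|$.

Given the samples, $I$ and $\sigma(I)$ are each uniform. Hence $(X_I,Y_{\sigma(I)})$ is a coupling of $P$ and $Q$, namely the minibatch coupling of Section 2.3. Write $c_n(P,Q)=\mathbb E\|X_I-Y_{\sigma(I)}\|$ for its cost. The next lemma is a standard consequence of the law of large numbers, and we include a direct proof.

**Lemma 1 (Matching Is Nearly Optimal).** *As $n\to\infty$, $c_n(P,Q)\to W_1(P,Q)$.*

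*Proof of Lemma 1.* We have $c_n\ge W_1$ by definition. For the reverse bound, fix a coupling $\pi$ of $P$ and $Q$, and fix $\delta>0$. Realize the $X_i$ as the first coordinates of independent pairs $(X_i,Y_i')\sim\pi$, independent of the $Y_i$.

Partition $\mathbb R^D$ into cubes $A_j$ of diameter $\delta$, and let $r_j=\sup_{y\in A_j}\|y\|$. Let $N_j$ and $N_j'$ count the $Y_i$ and the $Y_i'$ in $A_j$. Match the $Y_i'$ to the $Y_i$ within cubes as far as possible, which leaves $|N_j-N_j'|$ points in $A_j$. Match the leftover points arbitrarily, using $\|y'-y\|\le\|y'\|+\|y\|$. Giving $X_i$ the partner of $Y_i'$ shows that

$$
c_n(P,Q)\le\int\|x-y\|\,d\pi+\delta+\sum_jr_j\,\frac{\mathbb E|N_j-N_j'|}{n}.
$$

The counts $N_j$ and $N_j'$ are independent binomial variables with parameters $n$ and $Q(A_j)$. Hence $\mathbb E|N_j-N_j'|/n\le\min\{n^{-1/2},2Q(A_j)\}$. Since $\sum_jr_jQ(A_j)\le\delta+\int\|y\|\,dQ<\infty$, the sum in the display tends to zero by dominated convergence. As $\pi$ and $\delta$ were arbitrary, the lemma follows. $\square$

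### B.2. Proof of Proposition 1

*Proof of Proposition 1.* The matched pair is a fixed Borel function of the samples and $I$. When $P$ and $Q$ are the two conditional laws in (1), its law and its cost $c_n$ are therefore measurable in $(\widehat h_{t-1},h^\star_{t-1})$. So is $W_1=\lim_nc_n$. Given $\eta>0$, use in period $t$ the least $n$ with $c_n\le W_1+\eta$. This rule is measurable and gives $C_t\le\Delta_t+\eta$.

Suppose first that $\kappa>0$ and $M>0$. Then $u_{t_0-1}\le(1-\kappa)M<M$ and $B\le M$. Assume that the rollouts have been coupled through period $t-1$ with $u_{t-1}<M$. Apply the rule with $\eta=(M-u_{t-1})/2$, so that $C_t<M$ by (A.1). Since $C_t$ has positive weight in (A.2), we obtain $u_t<M$. Induction and (A.1) give $\overline\Delta\le M$.

If $\kappa=0$, then $C_t$ is absent from (A.2), and the proof of Theorem 1 applies to independent draws.

If $M=0$, then $u_{t_0-1}=B=0$. Whenever $u_{t-1}=0$, the two conditional laws agree almost surely by (A.1). Using one draw for both rollouts gives $C_t=0$, and then $u_t=0$ by (A.2). Hence $\overline\Delta=0$. $\square$
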